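\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{apalike}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\var}{\mathrm{var}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\GG}{\mathcal{G}}

\begin{document}

\title{DOUBLY STOCHASTIC SPIKE TRAINS WITH BOUNDED RATES: AN EXACT COMPARISON WITH CONTINUOUS PROCESSES AT EVERY SPIKE COUNT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Spectral methods are usually devised for continuous processes and then applied to spike trains, where their accuracy is held to be limited by the number of spikes. This paper examines how much of that loss is unavoidable for doubly stochastic Poisson trains whose rate lies between known levels $0<a\le b$. It is shown that every finite variance estimator which uses the rate observed in white Gaussian noise of level $b$ can be converted into an estimator which uses the spikes, with the same mean and no larger variance for all such rate functions at once. The reverse conversion holds for noise of level $a$. No smoothness is required and the spike count is arbitrary. Two consequences are derived. Firstly, suppose that the rate stays within a fraction $\epsilon$ of a known baseline and that the class of models is closed under weakening of the modulation. The minimax mean square error for the spectrum, less its constant offset, is then within factors $(1\pm\epsilon)^2$ of its value for continuous data. Secondly, for Gaussian rate fluctuations whose expected largest relative size tends to zero, the best tests have the same limiting power as for Gaussian processes with the same spectra. In this regime the usable degrees of freedom extend almost to the square of the spike count. In the same regime a band limited rhythm, shared with unknown signs by a growing population, has the same sharp detection threshold as in continuous data, even with a bounded expected number of spikes per cell.
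\end{abstract}

\section{Introduction}
\label{intro}

The spectrum and coherency are standard tools for describing rhythmic firing and the coupling between neurons. Their sampling theory was developed for continuous processes, whereas a spike train may contain very few events. It is therefore important to know what is lost when the data are spikes. This question was studied in \cite{jm} for a doubly stochastic Poisson process with a low variance Gaussian rate. For a constant rate $\lambda$ and a rectangular taper, a spectral estimate $I$ with $\nu$ nominal degrees of freedom was found to have
\begin{equation}
\var\{I\}=\lambda^2\left[\frac{2}{\nu}+\frac{1}{N_s}\right], \label{jmvar}
\end{equation}
where $N_s$ is the expected number of spikes. It was concluded that point processes, unlike continuous ones, have degrees of freedom limited by the number of events. The resulting design rule excludes features whose relative size is below order $N_s^{-1/2}$. Equation \ref{jmvar} concerns particular estimators, and leaves open whether the loss belongs to the estimator or to the data.

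Later theory does not settle this. Firstly, the limit laws and minimax rates now available for point process spectra \cite{yg,mas} apply to a fixed rate and a growing window. Secondly, a Poisson process is asymptotically equivalent to a signal in white Gaussian noise when the count grows and the rate has smoothness index above one half \cite{nus,bclz,rsh}. These results need many events in each resolvable interval, and equivalence fails for rougher functions \cite{bz}. Thirdly, for certain random matrix and random graph models the normalised mutual information is known to have the same limit as under Gaussian noise \cite{kxz,dam}. Such results are asymptotic and are proved for specific signal structures.

This paper gives a comparison which holds for every finite variance estimator and every sample size. The rate is required to lie between known positive levels and is otherwise arbitrary. For weak modulation the two sides of the comparison nearly coincide. The finite size correction for the best estimate of the rate spectrum is then bounded in terms of the depth of modulation alone.

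The starting point is classical. At one fixed rate the square integrable functionals of Poisson and of Gaussian noise have isomorphic orthogonal expansions \cite{ito,lp}. In one dimension these expansions give the variance of unbiased estimators \cite{mor}, and at a null hypothesis they have been used to compare low degree polynomial tests across noise models \cite{kun}. The observation made here is that a single map serves for all rate functions and is a contraction for each of them. It therefore controls arbitrary procedures under the alternatives as well as under the null. The proof is short, and it extends to spike trains with a known dependence on their own history.

The paper begins by defining the two models and giving some examples. Next the conversion of estimators is presented. It is then applied to finite size effects, to experimental design and to coherence in a population. The results are stated in the main text and the derivations are collected in the appendices.

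\section{The two models and their interpretation}
\label{models}

\subsection{The spike train}

A spike train on $[0,T]$ is described by its spike times $\{t_j\}$ or by the counting process $N(t)$. A {\it level} will mean a measurable function on $[0,T]$ which lies between two positive constants. Given a level $\lambda(t)$, called the rate function, let $P_\lambda$ be the law of the train with conditional intensity
\begin{equation}
r(t)\lambda(t). \label{intens}
\end{equation}
The recovery factor $r(t)$ is a known, bounded, non-negative, predictable function of the earlier spikes, as in \cite{bm}. The choice $r=1$ gives the inhomogeneous Poisson process, and it is assumed everywhere except in section \ref{transfer} and its derivations.

The train is doubly stochastic when the rate function is random. A stimulus or an unknown parameter is assumed to affect the data only through the rate. Several trials or cells are included by laying their records end to end. Their rates may depend on each other in any way, so that cross-spectra and coherency need no separate treatment.

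\subsection{The continuous process}

For a known level $s(t)$, let $Q^s_\lambda$ be the law of
\begin{equation}
dY(t)=\lambda(t)\,dt+\sqrt{s(t)}\,dW(t), \label{cont}
\end{equation}
where $W$ is a standard Brownian motion. This is the same rate function observed in white Gaussian noise of spectral height $s$.

It will often be convenient to write
\begin{equation}
\lambda(t)=\lambda_0(t)[1+g(t)], \label{mod}
\end{equation}
where $\lambda_0$ is a known baseline level and $g$ is the modulation. If $g$ has zero mean and $s=\lambda_0$ then $dN$ and $dY$ have the same mean and the same autocovariance, including the delta function at zero lag. In the stationary case they have the same spectra and coherencies.

\subsection{Flat features}
\label{flat}

The following example will be used repeatedly. One cell with constant baseline $\lambda_0$ is recorded in trials of equal length for a total time $T$, so that $N_s=\lambda_0T$. The same band of consecutive positive Fourier frequencies is selected in each trial. Let $e_1,\dots,e_\nu$ be the corresponding orthonormal sines and cosines from all the trials. They satisfy $\int e_k=0$ and $\sum_k e_k(t)^2=\nu/T$. A {\it flat feature} of size $\alpha$ is the modulation
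\begin{equation}
g(t)=\sqrt{\alpha/\lambda_0}\,\sum_{k=1}^{\nu}w_ke_k(t), \label{flatg}
\end{equation}
where the $w_k$ are independent standard normal variables. For this and any other unbounded modulation, spikes are generated from the positive part of equation \ref{mod}. Apart from that rectification, the spectrum in the band is $\lambda_0(1+\alpha)$. The variance of $g(t)$ is $\alpha\nu/N_s$, and it is shown in appendix \ref{apptest} that
\begin{equation}
E\{\sup_t|g(t)|\}\le C\sqrt{\alpha\nu\log\nu/N_s} \label{supg}
\end{equation}
for an absolute constant $C$.

\section{Example conversions}
\label{examples}

Before the general result is stated it is useful to see some statistics which have the same mean in the two models. For bounded functions $h$ and $k$, and noise level $b$, these include
\begin{eqnarray}
\int h\,dY & \longmapsto & \sum_j h(t_j), \label{ex1}\\
\int h\,dY\int k\,dY-\int hkb & \longmapsto & \sum_{i\ne j}h(t_i)k(t_j), \label{ex2}\\
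\exp\left(\int h\,dY-\frac12\int h^2b\right) & \longmapsto & \prod_j[1+h(t_j)]. \label{ex3}
\end{eqnarray}
The means are $\int h\lambda$, $\int h\lambda\int k\lambda$ and $\exp\int h\lambda$ respectively.

Equation \ref{ex2} covers multitaper estimates. Subtracting the noise floor from continuous data corresponds to omitting the terms in which a spike is paired with itself. For the band of section \ref{flat} the averaged periodogram is
\begin{equation}
I=\frac1\nu\sum_{k}\Big[\sum_je_k(t_j)\Big]^2=\hat\lambda+\frac1\nu\sum_{i\ne j}\sum_ke_k(t_i)e_k(t_j), \label{split}
\end{equation}
where $\hat\lambda=N(T)/T$. For a homogeneous Poisson process of rate $\lambda$ the two terms on the right are uncorrelated, with variances $\lambda^2/N_s$ and $2\lambda^2/\nu$. This recovers equation \ref{jmvar}, and shows that its second term is the error in the constant offset of the spectrum. The following section shows that a corresponding correction exists for every estimator, whether or not it is a polynomial in the data.

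\section{Converting an estimator}
\label{transfer}

\subsection{Bias and variance}

Let $\RR$ be any non-empty set of rate functions and let $a$ and $b$ be levels. Inequalities involving $r$ are to hold at all times and for all histories.

\begin{theorem}
\label{main}
(i) Suppose that $\lambda\le br$ for all $\lambda\in\RR$. Let $F(Y)$ be a statistic with finite variance under $Q^b_\lambda$ for each $\lambda\in\RR$. Then there is a statistic $\TT F$ of the spike train, depending linearly on $F$, such that for all $\lambda\in\RR$
\begin{equation}
E_{P_\lambda}\{\TT F\}=E_{Q^b_\lambda}\{F\},\qquad \var_{P_\lambda}\{\TT F\}\le\var_{Q^b_\lambda}\{F\}. \label{fwd}
\end{equation}
(ii) Suppose that $\lambda\ge ar$ for all $\lambda\in\RR$. Let $G(N)$ be a statistic with finite variance under $P_\lambda$ for each $\lambda\in\RR$. Then there is a statistic $\TT'G$ of the continuous process such that for all $\lambda\in\RR$
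\begin{equation}
E_{Q^a_\lambda}\{\TT'G\}=E_{P_\lambda}\{G\},\qquad \var_{Q^a_\lambda}\{\TT'G\}\le\var_{P_\lambda}\{G\}. \label{bwd}
\end{equation}
\end{theorem}

For $r=1$ the map $\TT$ is the continuous linear extension of equation \ref{ex3}, and equations \ref{ex1} and \ref{ex2} follow by differentiation. For general $r$ each spike is given weight $1/r(t_j)$. The conversion uses no knowledge of how the rate is distributed.

The levels cannot be improved. For $r=1$ and constant rates in an interval $[a,b]$, the best unbiased estimates of the rate have variance $\lambda/T$ from spikes and $s/T$ from continuous data with constant noise level $s$. Part (i) therefore needs $s\ge b$ and part (ii) needs $s\le a$.

\subsection{Mean square error and information}

Since theorem \ref{main} holds for each rate function it may be averaged over random rates. In what follows the subscript $N$ refers to the spike train, and the subscripts $a$ and $b$ refer to the continuous process at those noise levels.

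\begin{corollary}
\label{sandwich}
Suppose that all the rate functions satisfy $ar\le\lambda\le br$. Let $R$ be the Bayes or the minimax mean square error for any quantity with values in a separable Hilbert space. Let $D$ be the Hellinger distance or the relative entropy between the laws of the data under any two rate distributions, or the mutual information between the data and a stimulus. Then
\begin{equation}
R_a\le R_N\le R_b,\qquad D_a\ge D_N\ge D_b. \label{sand}
\end{equation}
\end{corollary}

In the language of information theory, the spike train lies between two Gaussian channels in the `less noisy' ordering of \cite{km}. The passage from quadratic quantities to other divergences is familiar in that theory \cite{mp,mz}.

\subsection{Choosing between hypotheses}

Other measures of performance, such as the power of a test, can be compared in the limit. Consider a sequence of problems, each with the same finite number of hypotheses. A hypothesis is a distribution of rate functions satisfying $ar\le\lambda\le br$. Everything else may vary along the sequence. Give the hypotheses equal prior probabilities, and let $x^N$, $x^a$ and $x^b$ be the vectors of posterior probabilities in the three experiments.

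\begin{theorem}
\label{finite}
If $x^a$ and $x^b$ converge in distribution to the same limit then $x^N$ also converges to that limit. Moreover $\TT[\phi(x^b)]-\phi(x^N)\to0$ in mean square for every continuous function $\phi$ on the simplex of probability vectors.
\end{theorem}

The distribution of the posterior determines the Bayes risk for every loss function. For two hypotheses it determines the greatest power at each significance level. The condition of the theorem involves only the continuous process.

\subsection{Limits of the comparison}
\label{limits}

The two experiments need not be close in the sense of asymptotic equivalence, even for weak modulation. The following example is in the spirit of \cite{bz}. Take $r=1$ and a constant baseline, divide the record into $K$ equal bins, and put $g=\epsilon\xi_k$ in bin $k$, with independent random signs $\xi_k$. Let $\epsilon\to0$, $N_s\epsilon^2\to\infty$ and $K/N_s\to\infty$. The task is to name $n=\lfloor N_s/2\rfloor$ bins whose average sign exceeds $\epsilon/2$.

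About $N_s$ bins contain a spike. Given which these are, their signs are independent with mean $\epsilon[1+o(1)]$. Naming $n$ of them therefore succeeds with probability tending to one. Continuous data, with noise any fixed multiple of $\lambda_0$, give $z_k=\kappa\xi_k$ plus standard normal noise, where $\kappa=O(\epsilon\sqrt{N_s/K})$. Given these data the signs are independent with means $\tanh(\kappa z_k)$. The average of the means over any $n$ bins is at most $\kappa(\sum_kz_k^4/n)^{1/4}$, which is $o(\epsilon)$ in probability. Since $n^{-1/2}=o(\epsilon)$, every choice fails with probability tending to one.

Corollary \ref{sandwich} therefore does not extend to arbitrary loss functions. The example also shows that it holds where the spike train cannot be simulated from the continuous data.

\section{Finite size effects for the best estimator}
\label{fse}

The error in the spectrum can now be compared with that for continuous data at the baseline noise level. Let $\GG$ be a class of random modulations which is {\it closed under weakening}, meaning that $cg\in\GG$ whenever $g\in\GG$ and $0\le c\le1$. Classes defined by upper bounds on the height, area, roughness or number of peaks of the spectrum of $g$ are of this kind. The modulations need not be Gaussian or have zero mean.

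Let $\Theta$ be a population quantity, with values in a separable Hilbert space, which is multiplied by $c^2$ when $g$ is multiplied by $c$. The main examples are the spectrum less its constant offset and the cross-spectrum, either at one frequency or over a band with integrated square error.

\begin{theorem}
\label{minimax}
Suppose that $r=1$, that $\GG$ is closed under weakening, and that $|g|\le\epsilon<1$ for all $g\in\GG$. Let $R_N$ and $R_Y$ be the minimax mean square errors for $\Theta$ over $\GG$ from the spike train and from the continuous process with noise level $\lambda_0$. Then
\begin{equation}
(1-\epsilon)^2R_Y\le R_N\le(1+\epsilon)^2R_Y. \label{mm}
\end{equation}
\end{theorem}

Neither the spike count nor the bandwidth appears in equation \ref{mm}, and it is not an asymptotic statement. Degrees of freedom are inversely proportional to the mean square error, so those available for $\Theta$ agree in the two models to within the same factors. There is no conflict with equation \ref{jmvar}. An unknown mean rate must still be estimated if the absolute height of the spectrum is wanted, and the mean of the continuous process is just as uncertain.

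Unbounded modulations, including Gaussian ones, are covered by a small modification. Suppose that $P[\sup|g|>\epsilon]\le\delta$ throughout $\GG$ and that the values of $\Theta$ form a set of diameter $\Delta$. Then both inequalities in equation \ref{mm} hold up to an additive error $2\delta\Delta^2$.

\section{Consequences for experimental design}
\label{design}

\subsection{Power for Gaussian rates}

For Gaussian modulations the condition of theorem \ref{finite} can always be verified. Consider a sequence of problems in which the baseline, the covariances, the duration and the numbers of trials and cells may all vary.

\begin{theorem}
\label{power}
Let $r=1$. Suppose that under each of two hypotheses $g$ is a zero mean Gaussian process with piecewise continuous paths, and that $E\{\sup|g|\}\to0$. Fix a significance level $0<p<1$. Then the greatest power obtainable from the spikes differs by $o(1)$ from that obtainable from the Gaussian process $dY=\lambda_0(1+g)dt+\sqrt{\lambda_0}\,dW$.
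\end{theorem}

\subsection{Features in the spectrum}

Let $\Phi$ be the standard normal distribution function and let $z_p=\Phi^{-1}(1-p)$.

\begin{corollary}
\label{flatpower}
Suppose that a homogeneous Poisson process is tested against a flat feature, and that $\alpha\nu\log\nu/N_s\to0$. The greatest power at level $p$ is
\begin{equation}
P\left[\chi^2_\nu>q/(1+\alpha)\right]+o(1), \label{chi}
\end{equation}
where $P[\chi^2_\nu>q]=p$. If in addition $\nu\to\infty$ and $\alpha\sqrt{\nu/2}\to d$ with $0<d<\infty$, this power tends to $\Phi(d-z_p)$. The test which rejects when
\begin{equation}
I/\hat\lambda>1+z_p\sqrt{2/\nu} \label{test}
\end{equation}
then has limiting level $p$ and attains that power.
\end{corollary}

Equation \ref{chi} is the one sided form of the design curve of \cite{jm} with no finite size correction. For fixed $d$ its condition reads
\begin{equation}
\nu\log^2\nu=o(N_s^2). \label{range}
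\end{equation}
A small feature with $\alpha N_s/\log N_s\to\infty$ can therefore be detected with any prescribed power if it extends over $\nu\simeq2d^2/\alpha^2$ degrees of freedom. This is far below the size $N_s^{-1/2}$ suggested by equation \ref{jmvar}. Comparison of the spectrum with its sample high frequency limit was already recommended in \cite{jm}, and the local optimality of pair statistics for testing the Poisson hypothesis goes back to \cite{dav}. The point of the corollary is that the comparison needs no correction, and cannot be improved upon, throughout the range in equation \ref{range}.

\subsection{Coherence between two cells}

Let two cells with expected counts $N_1$ and $N_2$ carry flat features of sizes $\alpha_1$ and $\alpha_2$ in the same band. Under the null hypothesis their coefficients $w_k$ are independent, and under the alternative they are equal. The spectra are the same in both cases. The Gaussian problem is to distinguish correlation zero from correlation
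\begin{equation}
\gamma=\sqrt{\frac{\alpha_1\alpha_2}{(1+\alpha_1)(1+\alpha_2)}}
\end{equation}
using $\nu$ normal pairs. If $\nu\to\infty$ and $\gamma\sqrt\nu\to d$, with $0<d<\infty$, its greatest power tends to $\Phi(d-z_p)$.

Suppose that the two modulations have the same variance and that $\alpha_1,\alpha_2\to0$. This variance is then asymptotic to $d\sqrt{\nu/(N_1N_2)}$. By equation \ref{supg} and theorem \ref{power}, the spikes give the same limiting power provided that $\nu\log^2\nu=o(N_1N_2)$. The relevant count is thus the product of the two spike counts.

\section{Example population coherence}
\label{pop}

The conversion also applies to problems in which the best test is far from quadratic. Let $M$ cells have the same known constant baseline, with $N_s$ expected spikes in each cell. Under the null hypothesis they are independent homogeneous Poisson processes. Under the alternative cell $j$ has modulation $\xi_jg$, where $g$ is one common flat feature and the signs $\xi_j=\pm1$ are unknown. Apart from rectification, each pair of cells has coherence $\alpha/(1+\alpha)$ in the band.

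\begin{theorem}
\label{population}
Suppose that $M,\nu\to\infty$, that $\alpha\sqrt{M\nu}\to\theta$ with $0<\theta<\infty$, and that
\begin{equation}
\nu\log^2\nu=o(MN_s^2). \label{poprange}
\end{equation}
If $\theta>1$ there is a test whose two error probabilities tend to zero, uniformly over the signs. If $\theta<1$ and the signs are uniformly random, every test whose significance level tends to zero has power tending to zero.
\end{theorem}

The threshold $\theta=1$ is the known one for Gaussian data \cite{bbp,omh,pwbm}. A related threshold for sparse graphs with binary labels is given in \cite{fp}. Equation \ref{poprange} permits $N_s$ to be fixed, or even to tend to zero, if there are enough cells. When $N_s$ is much larger than $\log^2\nu$ it permits $\nu$ to exceed the number of spikes in the entire population. The threshold is the same in all these cases.

\section{Summary}

A doubly stochastic Poisson train with rate between two known levels has been shown to be at least as good as a continuous record with noise at the upper level, and no better than one with noise at the lower level. This holds for the bias and variance of every estimator and for the measures of information in corollary \ref{sandwich}. For weak modulation the best estimates of the rate spectrum, and the best tests for Gaussian rates, therefore perform as they do for continuous data. Table \ref{tab} collects the formulae.

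Some restrictions remain. The recovery factor must be known, and an absolute refractory period is allowed in part (ii) of theorem \ref{main} but not in part (i). For deep modulation or strong refractoriness the two noise levels are far apart. Finally, no claim is made that the conversion of a general nonlinear statistic is cheap to compute.

\begin{table}[htb]
\begin{center}
\small
\begin{tabular}{|c|cc|c|} \hline
 & Equation & Eq. & Comment \\ \hline
Any estimator & same mean, $\var\{\TT F\}\le\var\{F\}$ & [\ref{fwd}] & $\lambda\le br$ \\ \hline
Error & $R_a\le R_N\le R_b$ & [\ref{sand}] & $ar\le\lambda\le br$ \\ \hline
Information & $D_a\ge D_N\ge D_b$ & [\ref{sand}] & $ar\le\lambda\le br$ \\ \hline
Rate spectrum & $(1-\epsilon)^2\le R_N/R_Y\le(1+\epsilon)^2$ & [\ref{mm}] & Theorem \ref{minimax} \\ \hline
Flat feature & $I/\hat\lambda>1+z_p\sqrt{2/\nu}$ & [\ref{test}] & Corollary \ref{flatpower} \\ \hline
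\end{tabular}
\end{center}
\caption{Principal results. The first four rows hold at every sample size and the last is asymptotic. Full conditions are given in the text.}
\label{tab}
\end{table}

\appendix

\section{Derivation of the conversion}
\label{appmain}

The following standard facts are used \cite{bre}. The intensity is bounded, so $N(T)$ is stochastically smaller than a Poisson variable and has all exponential moments. Under $P_\lambda$, integrals of predictable processes $H_1$ and $H_2$ against $dN-r\lambda\,dt$ have predictable covariation $\int H_1H_2r\lambda\,dt$. For any two levels the laws $P_\mu$ and $P_\lambda$ are equivalent, with
\begin{equation}
\frac{dP_\mu}{dP_\lambda}=\prod_j\frac{\mu(t_j)}{\lambda(t_j)}\exp\left(-\int r(\mu-\lambda)\right). \label{lr}
\end{equation}
For fixed $s$ the laws $Q^s_\mu$ are also all equivalent. Both parts of theorem \ref{main} follow from one inequality.

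\begin{lemma}
\label{key}
Let $H$ be a bounded predictable process with $H^2r\lambda\le v$, where $v$ is bounded and deterministic. For bounded deterministic functions $h_1,\dots,h_n$ put
\begin{equation}
X_i(t)=\prod_{t_j\le t}[1+h_i(t_j)H(t_j)]\exp\left(-\int_0^th_iHr\lambda\right).
\end{equation}
Then under $P_\lambda$ each $X_i(T)$ has mean one, and for all real $c_i$
\begin{equation}
E\Big\{\Big[\sum_ic_iX_i(T)\Big]^2\Big\}\le\sum_{i,k}c_ic_k\exp\int_0^Th_ih_kv. \label{gram}
\end{equation}
\end{lemma}

\noindent{\it Proof.} The processes satisfy $dX_i=X_i(t-)h_iH(dN-r\lambda\,dt)$ and $\sup_t|X_i|\le C^{N(T)+1}$ for some constant $C$. They are therefore square integrable martingales starting at one. The function $m_{ik}(t)=E\{X_i(t)X_k(t)\}$ is absolutely continuous, with derivative $h_ih_kE\{X_iX_kH^2r\lambda\}$. Define
\begin{equation}
K_{ik}(t)=\exp\int_t^Th_ih_kv,\qquad V(t)=\sum_{i,k}c_ic_km_{ik}(t)K_{ik}(t).
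\end{equation}
The matrix $K(t)$ is the entrywise exponential of a Gram matrix, so it is positive semidefinite by the Schur product theorem. Hence for almost every $t$
\begin{equation}
V'(t)=E\Big\{(H^2r\lambda-v)\sum_{i,k}(c_ih_iX_i)K_{ik}(c_kh_kX_k)\Big\}\le0.
\end{equation}
Equation \ref{gram} is the statement $V(T)\le V(0)$. \hfill$\Box$

\subsection{From the continuous process to the spikes}

The hypothesis $\lambda\le br$ makes $1/r$ bounded. For bounded $h$ define
\begin{equation}
F_h=\exp\left(\int h\,dY-\frac12\int h^2b\right),\qquad G_h=\prod_j\left[1+\frac{h(t_j)}{r(t_j)}\right].
\end{equation}
Neither expression involves $\lambda$. Under $Q^b_\lambda$,
\begin{equation}
E\{F_h\}=\exp\int h\lambda,\qquad E\{F_hF_k\}=\exp\int[(h+k)\lambda+hkb].
\end{equation}
Apply lemma \ref{key} with $H=1/r$ and $v=b$, so that $X_i(T)=G_{h_i}\exp(-\int h_i\lambda)$, and replace $c_i$ by $c_i\exp\int h_i\lambda$. This shows that, for each $\lambda\in\RR$, the map
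\begin{equation}
\sum_ic_iF_{h_i}\longmapsto\sum_ic_iG_{h_i} \label{map}
\end{equation}
preserves means and does not increase second moments. In particular it is well defined.

For any $\lambda,\lambda'\in\RR$ the $F_h$ span a dense subspace of $L^2(Q)$, where $Q=Q^b_\lambda+Q^b_{\lambda'}$. To see this let $F$ be orthogonal to all of them and take $h$ to be a step function. Under the signed measure $F\,dQ$ the joint Laplace transform of any finite set of increments of $Y$ then vanishes. These increments generate the $\sigma$-field, so $F=0$.

Taking $\lambda'=\lambda$ shows that equation \ref{map} extends to a mean preserving contraction $\TT_\lambda$ from $L^2(Q^b_\lambda)$ to $L^2(P_\lambda)$. If $F$ has finite variance at both $\lambda$ and $\lambda'$, a single sequence of finite sums converges to it in both spaces. The images converge in probability to $\TT_\lambda F$ under $P_\lambda$ and to $\TT_{\lambda'}F$ under $P_{\lambda'}$. These laws are equivalent, so the limits agree almost surely. Their common value is $\TT F$, which proves part (i).

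\subsection{From the spikes to the continuous process}

Fix $\lambda\in\RR$. For every level $\mu$, not necessarily in $\RR$, put $L_\mu=dP_\mu/dP_\lambda$ and $L'_\mu=dQ^a_\mu/dQ^a_\lambda$. The Cameron--Martin formula gives
\begin{equation}
E_{Q^a_\lambda}\{L'_{\mu_1}L'_{\mu_2}\}=\exp\int(\mu_1-\lambda)(\mu_2-\lambda)/a.
\end{equation}
Apply lemma \ref{key} with $H=1/\lambda$, $h_i=\mu_i-\lambda$ and $v=1/a$. Its condition is $r/\lambda\le1/a$, and $X_i(T)=L_{\mu_i}$ by equation \ref{lr}. It follows that $L'_\mu\mapsto L_\mu$ extends to a contraction $A$ from the closed span of the $L'_\mu$ into $L^2(P_\lambda)$.

Let $F^\lambda=A^*G$, where $A^*$ is the adjoint. Its second moment under $Q^a_\lambda$ is at most that of $G$ under $P_\lambda$. For every level $\mu$,
\begin{equation}
E_{Q^a_\mu}\{F^\lambda\}=\langle A^*G,L'_\mu\rangle=\langle G,L_\mu\rangle=E_{P_\mu}\{G\}. \label{unb}
\end{equation}
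It remains to show that $F^\lambda$ does not depend on $\lambda$. By equation \ref{unb} the difference $Z=F^\lambda-F^{\lambda'}$ has mean zero under every $Q^a_\mu$. Take $\mu=\lambda+ah$, where $h$ is a small step function, so that $L'_\mu$ is a constant multiple of $\exp\int h\,dY$. Under $Z\,dQ^a_\lambda$ the joint Laplace transforms of the increments of $Y$ then vanish near the origin. Hence $Z=0$ almost surely, which proves part (ii).

\section{Derivation of the error bounds}
\label{apperr}

\subsection{Corollary \ref{sandwich}}

Theorem \ref{main} extends to estimators with values in a separable Hilbert space by applying it to each coordinate. Given an estimator with finite risk, apply it on the set of rates for which the second moment is finite. This set has probability one under each rate distribution considered. Conditionally on the rate and on the quantity being estimated, the mean square error is the squared bias plus the variance. Conversion preserves the first and does not increase the second. Averaging, and taking a supremum in the minimax case, gives $R_a\le R_N\le R_b$.

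Now let the data have densities $f_1$ and $f_2$ under two rate distributions. If these have prior probabilities $w$ and $1-w$, the Bayes mean square error for the indicator of the first is $w(1-w)J(w)$, where
\begin{equation}
J(w)=\int\frac{f_1f_2}{wf_1+(1-w)f_2}.
\end{equation}
Hence $J_a\le J_N\le J_b$. Integration over $w$ gives the identities
\begin{equation}
\int\sqrt{f_1f_2}=\frac1\pi\int_0^1\frac{J(w)\,dw}{\sqrt{w(1-w)}},\qquad \int f_1\log\frac{f_1}{f_2}=\int_0^1\frac{1-J(w)}{w}\,dw.
\end{equation}
These prove the statements for Hellinger distance and relative entropy. Mutual information is the average relative entropy between the law of the data given the stimulus and its unconditional law, so it obeys the same inequalities.

\subsection{Theorem \ref{minimax}}

For a constant $s>0$ let $R(s,\GG)$ be the minimax error for the continuous process with noise level $s\lambda_0$. Multiplying $dY-\lambda_0dt$ by $c$ multiplies the modulation by $c$ and the noise level by $c^2$. For $0<c\le1$ it follows that
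\begin{equation}
c^4R(s,\GG)=R(c^2s,c\,\GG)\le R(c^2s,\GG),
\end{equation}
where the inequality uses closure under weakening. The choice $s=1$, $c^2=1-\epsilon$ gives $R(1-\epsilon,\GG)\ge(1-\epsilon)^2R_Y$. The choice $s=1+\epsilon$, $c^2=1/s$ gives $R(1+\epsilon,\GG)\le(1+\epsilon)^2R_Y$. By corollary \ref{sandwich}, $R_N$ lies between $R(1-\epsilon,\GG)$ and $R(1+\epsilon,\GG)$.

For unbounded modulations, project each estimator onto the closed convex hull of the values of $\Theta$, so that the loss is at most $\Delta^2$. Replacing $g$ by zero when $\sup|g|>\epsilon$, without altering the target, changes each risk by at most $\delta\Delta^2$. Doing this on both sides of equation \ref{sand} gives the stated additive error.

\section{Derivation of the power of tests}
\label{apptest}

\subsection{Theorem \ref{finite}}

Let there be $m$ hypotheses and let $E$ refer to equal prior probabilities. Consider another prior $w$ with positive entries, and the problem of estimating the quantity which equals $1/w_i$ under hypothesis $i$. In any of the three experiments the Bayes estimate is
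\begin{equation}
\phi_w(x)=1\Big/\sum_iw_ix_i.
\end{equation}
The law of the data under $w$ has density $m\sum_iw_ix_i$ relative to its law under equal weights. The Bayes risk is therefore $\sum_i1/w_i-mE\{\phi_w(x)\}$. The hypothesis of the theorem implies that $R_b-R_a\to0$ for this problem.

The estimator $\TT[\phi_w(x^b)]$ has risk at most $R_b$, while the Bayes estimator $\phi_w(x^N)$ has risk at least $R_a$. The difference of their risks is the mean square of their difference under $w$. This tends to zero, and it also does so under equal weights because the density above is bounded below. The second assertion thus holds for linear combinations of the $\phi_w$.

These combinations are dense in the continuous functions on the simplex. Indeed a signed measure which annihilates them does so, by homogeneity, for every positive vector $w$. Differentiating at $w=(1,\dots,1)$ shows that all its moments vanish. Since $\TT$ does not increase second moments, the second assertion extends to every continuous $\phi$. Since $\TT$ preserves means, $E\{\phi(x^b)\}-E\{\phi(x^N)\}\to0$, which is the first assertion.

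\subsection{Theorem \ref{power}}

Label the hypotheses $0$ and $1$. By the Neyman--Pearson lemma the greatest power at level $p$ is
\begin{equation}
\min_{0\le c\le1/p}\big[cp+2E\{\max(x_1-cx_0,0)\}\big],
\end{equation}
which is continuous under convergence in distribution of the posterior $x$. The limit of $x$ is unaffected if the laws of the data are changed by $o(1)$ in total variation. This is because, for Lipschitz $\phi$, $E\{\phi(x)\}$ is the integral of a Lipschitz homogeneous function of the two densities.

Choose $\epsilon\to0$ so slowly that $P[\sup|g|>\epsilon]\to0$ under both hypotheses. Replacing $g$ by zero on this event is a change of the kind just described. After it theorem \ref{finite} applies, with $a=(1-\epsilon)\lambda_0$ and $b=(1+\epsilon)\lambda_0$. It is therefore enough to consider the untruncated Gaussian problems with noise $s\lambda_0$, for $s=1-\epsilon$, $1$ and $1+\epsilon$, and to show that every subsequence has a further subsequence on which their posteriors have a common limit.

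Let $A_0$ and $A_1$ be the covariance operators of $\sqrt{\lambda_0}\,g$ under the two hypotheses. The record $(dY-\lambda_0dt)/\sqrt{\lambda_0}$ has covariance $s+A_i$. After whitening, the problem is to distinguish covariance $1$ from $1+B_s$, where
\begin{equation}
B_s=(s+A_0)^{-1/2}(A_1-A_0)(s+A_0)^{-1/2}.
\end{equation}
The operator $(1+A_0)^{1/2}(s+A_0)^{-1/2}$ differs from the identity by $O(\epsilon)$ in operator norm. In the Hilbert--Schmidt norm this gives $\|B_s-B_1\|=O(\epsilon)\|B_1\|$. If $B_s$ has eigenvalues $\beta_k$, the Hellinger affinity between the two hypotheses is
\begin{equation}
\prod_k\left[1+\frac{\beta_k^2}{4(1+\beta_k)}\right]^{-1/4}. \label{aff}
\end{equation}

On a suitable subsequence one of three cases occurs. In the first $\|B_1\|\to\infty$, and so $\|B_s\|\to\infty$. Since $\sum_k\beta_k^2/(1+\beta_k)\ge\|B_s\|^2/(1+\|B_s\|)$, the affinity tends to zero for all three values of $s$. In the remaining cases $\|B_1\|$ is bounded, so that $\|B_s-B_1\|\to0$. In the second case the smallest eigenvalue of $1+B_1$ tends to zero, and again all three affinities tend to zero. In both of these cases each posterior converges to the equal mixture of the two vertices. In the third case the eigenvalues of $1+B_1$ are bounded away from zero. Equation \ref{aff}, applied after whitening by $1+B_1$, then shows that the Gaussian laws with covariances $1+B_s$ and $1+B_1$ differ by $o(1)$ in total variation. Passing to a subsequence on which one posterior converges completes the proof.

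\subsection{Equation \ref{supg} and corollary \ref{flatpower}}

Within one trial a flat feature is the real part of a complex exponential multiplied by a trigonometric polynomial of degree less than $\nu$. By Bernstein's inequality the largest modulus of this polynomial is at most twice its largest modulus on a grid of $O(\nu)$ points. There are at most $\nu$ trials. Thus $\sup|g|$ is at most twice the largest modulus of $O(\nu^2)$ complex Gaussian variables, each of variance $2\alpha\nu/N_s$. This gives equation \ref{supg}.

Theorem \ref{power} therefore applies. The Gaussian problem is to distinguish variance $1$ from variance $1+\alpha$ using $\nu$ independent normal variables, which gives equation \ref{chi} and its limit.

For the last assertion take $b=(1+\epsilon)\lambda_0$ as above and define
\begin{equation}
F=\frac{1}{\lambda_0\sqrt{2\nu}}\sum_k\left[\left(\int e_k\,dY\right)^2-b\right].
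\end{equation}
By equations \ref{ex2} and \ref{split}, $\TT F=\sqrt{\nu/2}\,(I-\hat\lambda)/\lambda_0$. Under the null hypothesis $F$ is distributed as $(1+\epsilon)(\chi^2_\nu-\nu)/\sqrt{2\nu}$, and has a bounded fourth moment. The log likelihood ratio of the continuous problem is $dF-d^2/2+o(1)$ in probability, with or without truncation of $g$.

Put $\ell(x)=[\log(x_1/x_0)+d^2/2]/d$ and let $\ell_L$ be $\ell$ clipped to $[-L,L]$. This is continuous on the simplex. Under the null hypothesis the limiting mean square of $F-\ell_L(x^b)$ can be made arbitrarily small by taking $L$ large. By theorems \ref{main} and \ref{finite} the same is true of $\TT F-\ell_L(x^N)$. Theorem \ref{finite} also shows that $\ell(x^N)$ is asymptotically normal with unit variance, with mean $0$ under the null and mean $d$ under the alternative. Hence $\TT F-\ell(x^N)\to0$ in probability under the null. The likelihood ratio is bounded in probability under the alternative, so this convergence holds there too. Finally the assumptions force $N_s\to\infty$, so $\hat\lambda/\lambda_0\to1$ in probability under both hypotheses. The test in equation \ref{test} therefore has the stated level and power.

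\section{Derivation of the population threshold}
\label{apppop}

Equations \ref{supg} and \ref{poprange} give $E\{\sup|g|\}\to0$. As in appendix \ref{apptest}, $g$ may be truncated at some $\epsilon\to0$. This changes every law by $o(1)$ in total variation, uniformly over the signs. For the continuous process with noise $s\lambda_0$, where $s=1\pm\epsilon$, a sufficient statistic is the $M\times\nu$ matrix
\begin{equation}
Z_{jk}=\frac{1}{\sqrt{s\lambda_0}}\int e_k\,dY_j=\sqrt{\alpha'}\,\xi_jw_k+W_{jk},
\end{equation}
where $\alpha'=\alpha/s$ and the $W_{jk}$ are independent standard normal variables. Under the null hypothesis the first term is absent. The Gaussian arguments below are known, and are included because the ratio $M/\nu$ is unrestricted here.

\subsection{Above the threshold}

Take $s=1+\epsilon$, and let $\rho$ be the largest eigenvalue of $(Z^{\mathsf T}Z-M-\nu)/\sqrt{M\nu}$. Under the null hypothesis the largest singular value of $Z$ exceeds $\sqrt M+\sqrt\nu+u$ with probability at most $e^{-u^2/2}$ \cite{ds}. Hence $\rho\le2+o(1)$ in probability.

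Under the alternative, rotate the rows so that the vector of signs lies along the first axis. The entries become independent, with variance $1+M\alpha'$ in the first row and variance one elsewhere, whatever the signs. Alternating rotations of the columns and of the remaining rows, as in \cite{sil,bv}, reduce the matrix to lower bidiagonal form. Its diagonal entries are $\sqrt{1+M\alpha'}\chi_\nu,\chi_{\nu-1},\dots$ and its subdiagonal entries are $\chi_{M-1},\chi_{M-2},\dots$, where $\chi_n$ denotes a chi variable with $n$ degrees of freedom. In this basis any fixed leading block of $(Z^{\mathsf T}Z-M-\nu)/\sqrt{M\nu}$ converges in probability to the tridiagonal matrix with diagonal $(\theta,0,0,\dots)$ and off-diagonal entries one. For $\theta>1$ the infinite matrix of this form has the square summable eigenvector $(1,\theta^{-1},\theta^{-2},\dots)$, with eigenvalue $\theta+1/\theta>2$. Hence $\rho\ge\theta+1/\theta-o(1)$ in probability.

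Let $F$ be the indicator that $\rho$ exceeds a fixed number between $2$ and $\theta+1/\theta$. By theorem \ref{main}, $E\{(\TT F)^2\}\to0$ under the null hypothesis and $E\{(1-\TT F)^2\}\to0$ under the truncated alternative, uniformly over the signs. Rejecting when $\TT F>1/2$ gives the required test.

\subsection{Below the threshold}

Take $s=1-\epsilon$ and choose $\eta>0$ with $(1+\eta)\theta<1$. Following the conditioned second moment method of \cite{pwbm}, condition on the event $|w|^2\le(1+\eta)\nu$, whose probability tends to one. Let $(\xi',w')$ be an independent copy of $(\xi,w)$ after this conditioning. Under the null hypothesis the second moment of the likelihood ratio is
\begin{eqnarray}
E\{\exp[\alpha'(\xi\cdot\xi')(w\cdot w')]\} & = & E\{\cosh^M(\alpha'\,w\cdot w')\} \nonumber\\
 & \le & E\{\exp[\tfrac12(1+\eta)^2\alpha'^2M\nu\cdot\nu U^2]\},
\end{eqnarray}
where $U$ is the cosine of the angle between two independent uniform directions in $\nu$ dimensions. The moments $E\{(\nu U^2)^k\}=(2k-1)!!\,\nu^k/[\nu(\nu+2)\cdots(\nu+2k-2)]$ do not exceed those of a squared standard normal variable. The last expectation is therefore at most $[1-(1+\eta)^2\alpha'^2M\nu]^{-1/2}$, which is bounded. By the Cauchy--Schwarz inequality, any events for the continuous process whose null probabilities tend to zero also have probabilities tending to zero under the alternative. This remains true with the conditioning removed and with $g$ truncated.

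Now let $G$, with values in $[0,1]$, be a test based on the spikes whose level tends to zero. By part (ii) of theorem \ref{main}, $\TT'G\to0$ in mean square under the null hypothesis. It therefore tends to zero in probability under the truncated alternative. Its second moment there is at most one, so its mean also tends to zero. That mean is the power of $G$, up to $o(1)$ from the truncation. This completes the proof of theorem \ref{population}.

\end{document}
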